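\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\opnorm}[1]{\| #1 \|_{\mathsf{op}}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A short proof of the smallest eigenvalue bound\\ for causal Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ziemann's lower bound on the smallest eigenvalue of the empirical covariance of a causal Gaussian process. It consists of one Gaussian integral, bounded by the Cauchy--Schwarz inequality for determinants, and one application of Jensen's inequality on an ellipsoid. It needs no conditioning, no covering and no separate upper tail estimate. We recover the theorem in its full generality, with the same threshold and exponent and a smaller prefactor. We also correct a constant in the exponential inequality behind the original proof, and illustrate the result on vector autoregressions.
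\end{abstract}

\section{Introduction}

Let $X_0,\dots,X_{T-1}$ be random vectors in $\R^d$, obtained by passing Gaussian white noise through a causal linear filter. This note concerns the lower tail of their empirical covariance:
\begin{equation}\label{eq:empcov}
\widehat\Sigma_X \triangleq \frac1T\sum_{t=0}^{T-1}X_tX_t^\T .
\end{equation}
Ziemann \cite{Zie22} showed that $\lambda_{\min}(\widehat\Sigma_X)$ is unlikely to fall below one eighth of the corresponding population quantity for a filter that is restarted every $k$ steps. His argument is an elementary alternative to the small-ball analysis of \cite{SMT18}, and it has three parts. First, a conditional Gaussian estimate, proved with Schur complements, is iterated along the trajectory. Second, the resulting Chernoff bound is applied on a net of the sphere. Third, the discretization error is controlled by an upper tail bound for $\opnorm{\widehat\Sigma_X}$, which takes another Chernoff bound and another net. The tutorial \cite{ZTL23} carries this approach over to sub-Gaussian noise, with larger constants, and recent work continues to follow it \cite[Appendix C]{SCM26}. For dependent data, nets are avoided in \cite[Lemma B.13]{TFS22}, which combines a trajectory small-ball condition with the PAC-Bayesian analysis on spherical caps of \cite{Mou22}.

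Here we prove the theorem of \cite{Zie22} in two short steps. The first integrates over the whole trajectory at once, so that causality enters only through the determinant of a block triangular matrix (Theorem~\ref{thm:exp}). The second averages the resulting inequality over an ellipsoid of directions (Theorem~\ref{thm:main}). Averaging costs a multiple of $\tr\widehat\Sigma_X$. This is again a quadratic form in the noise, so we include it in the Gaussian integral from the start, and no upper tail event is ever introduced.

The ingredients have known sources. The determinant inequality (Lemma~\ref{lem:det}) is due to Drury \cite{Dru02} for triangular matrices and to Lin \cite{Lin14} for square blocks. Averaging over directions is the method of mixtures \cite{PLS09}, or the PAC-Bayesian method. That it trades an operator norm for a trace is the insight of Oliveira \cite{Oli16} and Mourtada \cite{Mou22}. Uniform distributions on nested ellipsoids are used for self-normalized martingales in \cite{Zie24}, and the device of shrinking a convex set toward a chosen point is borrowed from Blum and Kalai \cite{BK99}. Our contribution is the shorter route that their combination allows. No result from these papers is assumed below.

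\paragraph{Motivation}
If $Y_t=A_\star X_t+\xi_t$ and $\widehat\Sigma_X$ is invertible, the least squares estimate $\widehat A$ of $A_\star$ obeys
\[
\opnorm{\widehat A-A_\star}\le \frac{1}{\sqrt{T\lambda_{\min}(\widehat\Sigma_X)}}\,
\Bigg\|\Bigg(\sum_{t=0}^{T-1}\xi_tX_t^\T\Bigg)(T\widehat\Sigma_X)^{-1/2}\Bigg\|_{\mathsf{op}}.
\]
For sub-Gaussian martingale difference noise, the last factor is handled by self-normalized inequalities \cite{PLS09,AYPS11}. What remains is a lower bound on \eqref{eq:empcov}, known in system identification as persistency of excitation.

\paragraph{Notation}
We write $\|\cdot\|$, $\opnorm{\cdot}$ and $\otimes$ for the Euclidean norm, the operator norm and the Kronecker product. For symmetric matrices, $M\succ N$ (resp.\ $M\succeq N$) means that $M-N$ is positive definite (resp.\ semidefinite), and $M\not\succ N$ is the negation of $M\succ N$. The vector $x_{0:T-1}$ is obtained by stacking $x_0,\dots,x_{T-1}$.

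\section{Preliminaries}

We work in the setting of \cite{Zie22}. Let $k$ divide $T$ and let $W=W_{0:T-1}\sim N(0,I_{pT})$. A process is \emph{$k$-causal Gaussian} if $X_{0:T-1}=\bL W$, where $\bL\in\R^{dT\times pT}$ is block lower triangular with blocks $\bL_{i,j}\in\R^{dk\times pk}$. Let $\tilde\bL$ be the block diagonal part of $\bL$. The \emph{decoupled} process is $\tilde X_{0:T-1}\triangleq\tilde\bL W$. We abbreviate
\[
S\triangleq\sum_{t=0}^{T-1}X_tX_t^\T=T\widehat\Sigma_X,\qquad
\Gamma\triangleq\E S,\qquad
\tilde\Gamma\triangleq\sum_{t=0}^{T-1}\E\tilde X_t\tilde X_t^\T .
\]
Thus $\tr S=\|\bL W\|^2$ and $\tr\Gamma=\tr(\bL^\T\bL)$. Moreover $\Gamma\succeq\tilde\Gamma$, because $\tilde X_t$ and $X_t-\tilde X_t$ are linear in disjoint blocks of $W$.

The only Gaussian computation we need is the normalizing constant of the Gaussian density: for symmetric $M$ with $I+M\succ0$,
\begin{equation}\label{eq:gauss}
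\E\exp\left(-\tfrac12W^\T MW\right)=\det(I+M)^{-1/2}.
\end{equation}
The passage from $X$ to $\tilde X$ is then a matter of linear algebra.

\begin{lemma}\label{lem:det}
Let $B$ be a real block lower triangular matrix, possibly with rectangular blocks, and let $D$ be its block diagonal part. Then $\det(I+BB^\T)\ge\det(I+DD^\T)$.
\end{lemma}

\section{Results}

For $\Delta\in\R^{d'\times d}$, let $Q_\Delta\triangleq\tilde\bL^\T(I_T\otimes\Delta^\T\Delta)\tilde\bL$. This matrix is positive semidefinite and block diagonal, with blocks $\bL_{j,j}^\T(I_k\otimes\Delta^\T\Delta)\bL_{j,j}$, and $\tr Q_\Delta=\sum_t\E\|\Delta\tilde X_t\|^2$. We begin with an exponential inequality.

\begin{theorem}\label{thm:exp}
Let $X_{0:T-1}$ be $k$-causal Gaussian and let $\Delta\in\R^{d'\times d}$. For all $\lambda,\theta\ge0$ with $4\theta\opnorm{\bL}^2\le1$:
\begin{equation}\label{eq:exp}
\E\exp\Bigg(\theta\tr S-\lambda\sum_{t=0}^{T-1}\|\Delta X_t\|^2\Bigg)
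\le\exp\Big(2\theta\tr\Gamma-\lambda\tr Q_\Delta+\lambda^2\tr(Q_\Delta^2)\Big).
\end{equation}
\end{theorem}

The case $\theta=0$ is \cite[Theorem 3.1]{Zie22}, except that the arXiv text has $\lambda^2/2$ in place of $\lambda^2$. That coefficient is a slip, and the one in \eqref{eq:exp} cannot be lowered. Indeed, for a single standard normal variable $X_0$ and $\Delta=1$ we have $Q_\Delta=1$, while
\[
\log\E e^{-\lambda X_0^2}=-\tfrac12\log(1+2\lambda)=-\lambda+\lambda^2+O(\lambda^3).
\]
The correction halves the exponent in the Chernoff bound \cite[(3.1)]{Zie22}. We will see that the eigenvalue bound of \cite{Zie22} nevertheless holds as stated.

Suppose now that $\tilde\Gamma\succ0$. The rate in that bound is governed by the parameter
\[
\psi_k\triangleq\inf_{\Delta\in\R^{d'\times d}\setminus\{0\}}\frac{(\tr Q_\Delta)^2}{T\tr(Q_\Delta^2)}\ \ge\ \frac1T
\]
of \cite[(3.2)]{Zie22}. Any $d'\ge1$ will do, since we only use matrices $\Delta$ with a single nonzero row $v^\T$. For these, the definition gives
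\begin{equation}\label{eq:psi}
\tr Q_{v^\T}=v^\T\tilde\Gamma v,\qquad \tr(Q_{v^\T}^2)\le\frac{(v^\T\tilde\Gamma v)^2}{\psi_kT}.
\end{equation}
One may think of $\psi_kT$ as an effective sample size.

\begin{theorem}\label{thm:main}
Let $X_{0:T-1}$ be $k$-causal Gaussian with $\tilde\Gamma\succ0$, and let $0<n\le\psi_kT$. Then:
\begin{equation}\label{eq:main}
\Pr\left(S\not\succ\tfrac18\tilde\Gamma\right)\le K^d e^{-n/8},
\qquad\text{where}\quad
K\triangleq8\sqrt{\frac{\tr\Gamma+n\opnorm{\bL}^2}{d\,\lambda_{\min}(\tilde\Gamma)}}.
\end{equation}
In particular:
\begin{multline}\label{eq:original}
\Pr\left(\lambda_{\min}(\widehat\Sigma_X)\le\frac{\lambda_{\min}(\tilde\Gamma)}{8T}\right)\\
\le\left(8\sqrt{1+\frac{\psi_kT\,\lambda_{\max}(\E[X_{0:T-1}X_{0:T-1}^\T])}{\lambda_{\min}(\Gamma)}}
\sqrt{\frac{\lambda_{\max}(\Gamma)}{\lambda_{\min}(\tilde\Gamma)}}\right)^{d}\exp\left(-\frac{\psi_kT}{8}\right).
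\end{multline}
\end{theorem}

Inequality \eqref{eq:original} is \cite[Theorem 3.2]{Zie22}, under the same hypotheses, with the constant $16$ in the prefactor lowered to $8$. The form \eqref{eq:main} compares $S$ with $\tilde\Gamma$ in every direction, as \cite[Theorem 3.1]{ZTL23} does for processes with equal diagonal blocks.

\section{Example: Vector Autoregressions}

After stacking lags, a vector autoregression of any order, started at rest, takes the form
\begin{equation}\label{eq:ar}
X_t=AX_{t-1}+HW_t,\qquad X_{-1}=0,
\end{equation}
with $A\in\R^{d\times d}$ and $H\in\R^{d\times p}$, where $d$ is the dimension of the stacked state. For $m\geq 1$, let $\Sigma_m\triangleq\frac1m\sum_{t=0}^{m-1}\E X_tX_t^\T$.

\begin{corollary}\label{cor:ar}
Let $X_{0:T-1}$ satisfy \eqref{eq:ar}. If $k$ divides $T$ and $\Sigma_k\succ0$, then:
\[
\Pr\left(\widehat\Sigma_X\not\succ\tfrac18\Sigma_k\right)
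\le\left(\frac{128\,T\lambda_{\max}(\Sigma_T)}{k\,\lambda_{\min}(\Sigma_k)}\right)^{d/2}\exp\left(-\frac{T}{8k}\right).
\]
\end{corollary}

If $A$ has spectral radius at most one, the prefactor grows polynomially in $T$, so for fixed $k$ the failure probability decays exponentially.

Some dependence on the size of the process, which enters our proof through $\theta$, is unavoidable. This is shown by a familiar explosive system (cf.\ \cite{SR19}). Take $A=7I_2$, $H=I_2$ and $k=1$, so that $\Sigma_1=I_2$ and $\psi_1=1$. Then $X_t=7^{t-T+1}X_{T-1}-R_t$, where $R_t=\sum_{s=t+1}^{T-1}7^{t-s}W_s$ satisfies $\E\|R_t\|^2\le1/24$. Testing against a unit vector orthogonal to $X_{T-1}$ gives $\lambda_{\min}(\widehat\Sigma_X)\le\frac1T\sum_t\|R_t\|^2$. By Markov's inequality, $\lambda_{\min}(\widehat\Sigma_X)\le1/8$ with probability at least $2/3$, for every $T$.

\section{Proofs}

\paragraph{Proof of Theorem~\ref{thm:exp}}
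Let $B=\sqrt{2\lambda}\,(I_T\otimes\Delta)\bL$ and $C=I-2\theta\bL^\T\bL$, so that $\frac12I\preceq C\preceq I$. By \eqref{eq:gauss}, the left side of \eqref{eq:exp} equals $\det(C+B^\T B)^{-1/2}$. The matrix $B$ is block lower triangular, and its block diagonal part $D$ satisfies $D^\T D=2\lambda Q_\Delta$. Using $\det(I+MN)=\det(I+NM)$, we get:
\begin{align*}
\det(C+B^\T B)&=\det C\cdot\det(I+BC^{-1}B^\T)\\
&\ge\det C\cdot\det(I+BB^\T)&&(C^{-1}\succeq I)\\
&\ge\det C\cdot\det(I+2\lambda Q_\Delta)&&(\text{Lemma~\ref{lem:det}})\\
&\ge\exp\left(-4\theta\tr\Gamma+2\lambda\tr Q_\Delta-2\lambda^2\tr(Q_\Delta^2)\right).
\end{align*}
The last step applies $\log(1-x)\ge-2x$ on $[0,\frac12]$ to the eigenvalues of $2\theta\bL^\T\bL$, and $\log(1+x)\ge x-x^2/2$ on $[0,\infty)$ to those of $2\lambda Q_\Delta$. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:main}}
Write $\mu=\lambda_{\min}(\tilde\Gamma)$ and set
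\[
\e=\frac1K,\qquad
\theta=\frac{n\e^2}{2d\mu}=\frac{n}{128\,(\tr\Gamma+n\opnorm{\bL}^2)},\qquad
f(v)=\frac n4\,v^\T(\tilde\Gamma-2S)v .
\]
Then $4\theta\opnorm{\bL}^2\le1$ and $2\theta\tr\Gamma\le n/64$. Also $\e\le1/8$, since $\tr\Gamma\ge d\mu$.

Consider the ellipsoid $\mathcal B=\{v\in\R^d:v^\T\tilde\Gamma v\le1\}$. Fix $v\in\mathcal B$ and let $a=v^\T\tilde\Gamma v\in[0,1]$. Theorem~\ref{thm:exp} with $\Delta=v^\T$ and $\lambda=n/2$, together with \eqref{eq:psi}, gives:
\begin{equation}\label{eq:upper}
\E\, e^{f(v)+\theta\tr S}\le\exp\left(\frac{na}4+\frac n{64}-\frac{na}2+\frac{na^2}4\right)\le e^{n/64}.
\end{equation}

Let $V$ be uniform on $\mathcal B$ and independent of $W$, and let $\E_V$ denote the average over $V$ alone. The vector $\tilde\Gamma^{1/2}V$ is uniform on the unit ball, so it is centered and its covariance is a multiple of $I$ with trace at most one. Hence $\E_VVV^\T\preceq I/(d\mu)$, and therefore $\e^2\E_Vf(V)\ge-\theta\tr S$.

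Now fix an outcome for which $S\not\succ\frac18\tilde\Gamma$. There is then a vector $u$ with $u^\T\tilde\Gamma u=1$ and $u^\T Su\le\frac18$, so that $(1-\e)^2f(u)\ge\frac{49}{64}\cdot\frac{3n}{16}\ge\frac{9n}{64}$. By convexity, $(1-\e)u+\e\mathcal B$ lies inside $\mathcal B$, where it takes up a fraction $\e^d$ of the volume. Consequently:
\begin{align*}
\E_V\,e^{f(V)}&\ge\e^d\,\E_V\,e^{f((1-\e)u+\e V)}\\
&\ge\e^d\exp\left((1-\e)^2f(u)+\e^2\E_Vf(V)\right)&&(\text{Jensen and }\E_VV=0)\\
&\ge\e^d\,e^{9n/64-\theta\tr S}.
\end{align*}
Multiply by $e^{\theta\tr S}$ and integrate over these outcomes. By Tonelli's theorem and \eqref{eq:upper},
\[
\e^d\,e^{9n/64}\;\Pr\left(S\not\succ\tfrac18\tilde\Gamma\right)\le\E\,\E_V\,e^{f(V)+\theta\tr S}\le e^{n/64},
\]
which is \eqref{eq:main}.

For \eqref{eq:original}, take $n=\psi_kT$. The event $\lambda_{\min}(S)\le\mu/8$ implies $S\not\succ\frac18\tilde\Gamma$. Finally, $\opnorm{\bL}^2=\lambda_{\max}(\E[X_{0:T-1}X_{0:T-1}^\T])$ and
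\[
\frac{\tr\Gamma+n\opnorm{\bL}^2}{d}\le\lambda_{\max}(\Gamma)+n\opnorm{\bL}^2
\le\lambda_{\max}(\Gamma)\left(1+\frac{n\opnorm{\bL}^2}{\lambda_{\min}(\Gamma)}\right),
\]
so $K^d$ is at most the prefactor in \eqref{eq:original}. \hfill$\blacksquare$

\subsection{The autoregressive case}

\paragraph{Proof of Corollary~\ref{cor:ar}}
Since $X_t=\sum_{s=0}^tA^{t-s}HW_s$, the process is $k$-causal and the blocks $\bL_{j,j}$ are all equal. Thus $\tilde\Gamma=T\Sigma_k$, and $Q_\Delta$ consists of $T/k$ copies of one block $R\succeq0$. From $\tr(R^2)\le(\tr R)^2$ we get $\psi_k\ge1/k$. Apply \eqref{eq:main} with $n=T/k\ge1$, and use $\opnorm{\bL}^2\le\tr\Gamma\le dT\lambda_{\max}(\Sigma_T)$. \hfill$\blacksquare$

\subsection{A fact about determinants}

\paragraph{Proof of Lemma~\ref{lem:det}}
The matrix $I+BD^\T$ is block lower triangular and has the same square diagonal blocks as the block diagonal matrix $I+DD^\T$. The two therefore have the same determinant. Let $F=[\,I\ \ B\,]$ and $G=[\,I\ \ D\,]$. By the Cauchy--Binet formula, $\det(FG^\T)$ is the inner product of the vectors of maximal minors of $F$ and $G$. The Cauchy--Schwarz inequality thus gives:
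\[
\det(I+DD^\T)^2=\det(FG^\T)^2\le\det(FF^\T)\det(GG^\T)=\det(I+BB^\T)\det(I+DD^\T).
\]
Divide by $\det(I+DD^\T)>0$. \hfill$\blacksquare$

\end{document}
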